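# CERTIFYING SHORT MEMORY WITH SQUARE-ROOT DATA: ROBUST OFFLINE REINFORCEMENT LEARNING UNDER UNKNOWN HISTORY VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A return certificate for a short-memory policy must account for the history that the policy discards. COR-FQI does so with a supplied variation bound, or with a finer logged label all of whose states must be visited. We show that almost all of these states can go unvisited. From independent episodes, we certify the learned policy's worst-case return and bound the full-history optimum, simultaneously over a family of representations. Validity needs bounds on deployment shift and on variation within the finer label, but no variation bound for a candidate and no coverage assumption. Let $T$ be the horizon, $C$ the concentrability, and $G$ and $G_e$ the numbers of transitions of the label and of a sufficient candidate. With a known logging policy and reset law, $\widetilde O(T^2C(G_e+\sqrt G)/\epsilon^2)$ episodes give statistical width $\epsilon\le1$. The interval also adapts to the unknown variation of insufficient candidates. Lower bounds show that the square-root term and the variation term are optimal up to logarithms, including their dependence on $T$ and $C$.

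## 1 INTRODUCTION

Offline data often support only a controller with little memory. Certifying such a controller requires evidence that the forgotten information is harmless. Does obtaining this evidence cost as much data as learning with the longer memory?

Conditional Operator Robust Fitted Q-Iteration (COR-FQI; Anonymous, 2027, Theorems 5–6) returns an interval containing both the selected policy's worst-case return and the full-history optimum. It needs a bound on how outcomes vary among histories with the same represented state. When none is supplied, its Proposition 4 estimates one from a finer *label*. One unvisited label state makes that estimate trivial. For example, if episodes begin with one of $K$ cues, certifying that the cue can be ignored takes order $K$ episodes.

Other offline guarantees do not remove this cost. Minimax-optimal tabular pessimism, applied to the label, has sample complexity linear in its size (Li et al., 2024). Robust non-Markov learning pays for the complexity of a model class containing the truth (Huang et al., 2025). Selection methods give oracle inequalities for the chosen policy (Jiang et al., 2015; Lee et al., 2022), rather than a computed interval. Distribution testing achieves square-root costs (Paninski, 2008; Acharya et al., 2015), but concerns the law that generated the data. A certificate must also cover policies that were never run. Appendix B identifies the ideas we borrow.

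**Our approach.** We fit a short-memory model on half of the episodes. On the other half, we correlate its prediction residuals across episodes that meet at the same label state. A second statistic checks that the logs spread over the label as the model predicts. Together they bound the model's value error for all policies at once.

### 1.1 Statement of Contributions

1. We construct an audit that is valid for any fitted model, including a neural one, and turn it into two-sided certificates (Theorems 3 and 5).
2. We bound the width after selection. The label's size enters through its square root, and a candidate's variation enters without being supplied (Theorem 6).
3. We prove matching lower bounds (Theorem 7), and show that the square-root cost also applies to the lower certificate alone (Proposition 8).

Unlike COR-FQI, we require independent episodes. Proposition 1 shows that no such improvement is possible with arbitrary logging resets.

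## 2 PRELIMINARIES

### 2.1 Histories, environments, and returns

The horizon is $T$, the action set $\mathcal A$ is finite, and $\tau_t=T-t+1$. The history is $H_t=(O_1,A_1,R_1,\dots,O_t)$. Spaces are standard Borel, and the admissible histories are closed under all actions and environments considered. Logs come from a nominal environment $M_0$. Deployment starts from a known law $\mu$ of $O_1$ in an environment $M\in\mathfrak M$. For history-dependent policies,

$$J(\pi)=\inf_{M\in\mathfrak M}\mathbb E_{M,\pi}\sum_{t=1}^TR_t,\qquad J^\star=\sup_\pi J(\pi).$$

Each step produces a *symbol* $Y_t$, a known function of $(R_t,O_{t+1})$ with $k$ possible values. It determines the reward $R_t\in[0,1]$. Write $\nu_t^M(\cdot\mid h,a)$ for its conditional law, omitting the superscript for $M_0$.

### 2.2 History representations and policy classes

The label $f$ has finite state sets $\mathcal X_t$ and known updates

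$$X_1=f_1(O_1),\qquad X_{t+1}=F_t(X_t,A_t,Y_t).$$

Memory windows, command registers, and finite automata have this form. A candidate $e$ in the finite family $\mathcal E$ is a sequence of surjections $\kappa_t^e:\mathcal X_t\to\mathcal Z_t^e$ such that $\kappa^e_{t+1}(F_t(x,a,y))$ depends on $x$ only through $\kappa_t^e(x)$. Let $\mathcal S(e)$ be the deterministic policies that use only the stage and the state of $e$. Let $J^\star(e)$ be the optimal value when such policies may randomize.

A *tuple* is $c=(t,x,a)$. The transition counts are

$$G=k|\mathcal A|\sum_{t=1}^T|\mathcal X_t|,\qquad G_e=k|\mathcal A|\sum_{t=1}^T|\mathcal Z_t^e|\le G.$$

A *kernel* $q$ assigns a symbol law $q_c$ to each tuple. With the updates $F_t$ and the law $\lambda$ of $X_1$ under $\mu$, it defines a Markov decision process, the *$q$-chain*. The value of $\sigma\in\mathcal S(f)$ in this chain is $J_q(\sigma)$.

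## 3 PROBLEM DESCRIPTION

### 3.1 Conditional variation and coverage

**Assumption 1.** The $N$ logged episodes are independent and identically distributed, and $N$ is even. The learner knows $\varsigma,\rho\ge0$ such that, for all $t$, $a$, $M\in\mathfrak M$, and histories $h,h'$ with the same label,

$$\mathrm{TV}\big(\nu_t(\cdot\mid h,a),\nu_t(\cdot\mid h',a)\big)\le\varsigma,\qquad \mathrm{TV}\big(\nu_t^M(\cdot\mid h,a),\nu_t(\cdot\mid h,a)\big)\le\rho.$$

These are uniform versions of the residual and deployment bounds in COR-FQI's finer-log calibration. A predictively sufficient label has $\varsigma=0$. Put $\Delta=(\varsigma+\rho)T(T+1)/2$.

Two further quantities appear only in the width bounds; the learner knows neither. Let $v_0(c)$ be the probability that a logged episode visits $c$. A policy is *$C$-covered* if, run in $M_0$ from $\mu$, it visits every $c$ with probability at most $Cv_0(c)$. Necessarily $C\ge1$.

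When the logging policy is $\beta_t(a\mid x)$, let $\bar p^e_{t,z,a}$ be the logged law of $Y_t$ given state $z$ of $e$ and action $a$. The *variation* of $e$ is

$$D(e)=\sum_{t=1}^TD_t(e),\qquad D_t(e)=\sup_h\sum_a\beta_t(a\mid x)\,\chi^2\big(\nu_t(\cdot\mid h,a)\,\|\,\bar p^e_{t,z,a}\big).$$

Here $x,z$ are the states of $h$, and only tuples with $v_0(t,x,a)>0$ are included. If the state of $e$ and the action determine the symbol law, then $D(e)=0$.

### 3.2 Certified selection

In the *cue problem*, $O_1$ is uniform on $\{1,\dots,K\}$, there are two actions, and $\mathfrak M=\{M_0\}$. The agent starts alive. Its symbol and reward equal one when it survives a step and zero from its death onward. The label stores the cue and whether the agent is alive, and is known to be sufficient. The candidate $e$ forgets the cue. Thus $G=8KT$ and $G_e=8T$. In the *flat* environment, the probability of dying at each step is $p_0=1/(4T)$, so $J^\star\ge3T/4$.

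**Proposition 1** (Two sources of linear cost)**.** *Consider independent logs from the flat environment, with $N<K$.*

*(i) COR-FQI with finer-log calibration and family $\{e,f\}$ returns an interval of width at least $T(1-N/K)$.*

*(ii) Suppose a lower certificate $L$ is valid at level $1-\delta$ for every cue environment and every prescribed sequence of logging resets. Then $L\le TN/K$ with probability at least $1-\delta$.*

**The problem.** Under Assumption 1 alone, return a policy and numbers satisfying $L\le J(\widehat\pi)\le J^\star\le U$ with probability $1-\delta$. The interval should be short when coverage holds and some small candidate has small variation, even if most label states are absent from the data.

## 4 APPROACH: AUDITING A FITTED MODEL

### 4.1 References and thinned episodes

**Definition 2** (Reference)**.** A reference consists of a kernel $q$, predicted visit probabilities $w(c)\ge0$, and retention probabilities $s(c)\in[0,1]$. It is computed from the first $N/2$ episodes.

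Each remaining episode is *thinned*. On reaching $c$, an independent coin retains it with probability $s(c)$. Otherwise the episode is *cut*: the current symbol and everything after it are discarded. Thinning keeps poorly estimated tuples from dominating the audit.

Let $I_c$ indicate a retained visit to $c$, let $v(c)=\mathbb EI_c$, and let $p_c$ be the law of $Y_t$ given $I_c=1$. If $v(c)=0$, take for $p_c$ the nominal conditional at any history with that label, or any law if there is no such history.

A *record* lists $X_1$ and the subsequent actions, coins, and symbols up to the cut. Let $P$ be its true law and $p_{\rm cut}$ the probability of a cut. A reference is *model-based* if $w(c)=\mathbb E_QI_c$ for a record law $Q$ that uses the symbol kernel $q$ and the coins $s$. The reset law and action rule of $Q$ are arbitrary and may be fitted.

### 4.2 Calibration from repeated visits

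Let $g$ be the least odd integer that is at least $8\log(2|\mathcal E|/\delta)$. Assume $N\ge4g$ and set

$$n=\lfloor N/(4g)\rfloor,\qquad\eta=\frac{1500\sqrt G}{n},\qquad\omega=\frac{T\eta}{G},\qquad m(c,y)=w(c)q_c(y)+\omega.$$

Map a thinned episode to $\xi=(\phi,\psi)\in\mathbb R^{2G}$, where

$$\phi_{c,y}=\frac{I_c\big(\mathbf 1\{Y_t=y\}-q_c(y)\big)}{\sqrt{m(c,y)}},\qquad \psi_{c,y}=\frac{I_c\mathbf 1\{Y_t=y\}-w(c)q_c(y)}{\sqrt{T\,m(c,y)}}.$$

The *discrepancy* is $\Theta=\|\mathbb E\xi\|_2^2=\Phi+\Psi/T$, with

$$\Phi=\sum_{c,y}\frac{v(c)^2\big(p_c(y)-q_c(y)\big)^2}{m(c,y)},\qquad \Psi=\sum_{c,y}\frac{\big(v(c)p_c(y)-w(c)q_c(y)\big)^2}{m(c,y)}.$$

The first sum measures prediction error. The second detects regions that the logs visit less often than predicted. Form $2g$ disjoint groups of $n$ audit episodes, with averages $\bar\xi_1,\dots,\bar\xi_{2g}$, and compute

$$\widehat\Theta=2\Big[\eta+\operatorname*{median}_{j\le g}\,\langle\bar\xi_{2j-1},\bar\xi_{2j}\rangle\Big]_+.\tag{1}$$

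**Theorem 3** (Calibration of an arbitrary reference)**.** *Under Assumption 1 with $\varsigma T\le2$, conditionally on the reference and with probability at least $1-\delta/(2|\mathcal E|)$,*

$$\Theta+\eta\le\widehat\Theta\le3(\Theta+\eta).\tag{2}$$

The proof (Appendix A.3) bounds the noise of the statistic by the discrepancy itself. It needs no lower bound on a visit or transition probability.

### 4.3 From discrepancy to return

A *$q$-flow* of $\sigma\in\mathcal S(f)$ is a function $u\ge0$ on tuples, supported on $a=\sigma_t(x)$, such that

$$u(1,x,\sigma_1(x))\le\lambda(x),\qquad u(t+1,x',\sigma_{t+1}(x'))\le\sum_{x,a}u(t,x,a)\,q_{t,x,a}\{y:F_t(x,a,y)=x'\}.$$

Equivalently, $u$ gives the visit probabilities of the chain when it is killed on arrival with state-dependent probabilities. Its *loss* $1-\sum_{x,a}u(T,x,a)$ is the probability of being killed.

Let $\ell_\gamma(\sigma)$ be the least loss subject to $u\le\gamma w$. A forward pass computes it by making each $u(c)$ as large as permitted. Define

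$$\operatorname{err}(\sigma)=T\inf_{\gamma>0}\Big\{\ell_\gamma(\sigma)+2\sqrt{\gamma\widehat\Theta}+8\gamma T\widehat\Theta\Big\}.\tag{3}$$

**Proposition 4** (Uniform value error)**.** *If (2) holds, then $|J_p(\sigma)-J_q(\sigma)|\le\operatorname{err}(\sigma)$ for every $\sigma\in\mathcal S(f)$.*

### 4.4 The procedure

Let $\iota=\log(6G|\mathcal E|/\delta)$. For a coarse tuple $j=(t,z,a)$ of $e$, let $n_j$ and $n_{j,y}$ be its visit and symbol counts in the first half of the data. The *tabular reference* assigns to every label tuple $c$ mapped to $j$

$$q_c(y)=\frac{n_{j,y}+\iota}{n_j+k\iota},\qquad s(c)=\Big[1-\frac{240k\iota}{n_j}\Big]_+,\tag{4}$$

with $s(c)=0$ if $n_j=0$. It computes $w$ by a forward pass using a *logging model*: a proposed reset law for $X_1$ and a proposed policy $\beta_t(a\mid x)$.

**Algorithm 1** (Audited selection)

1. For each $e\in\mathcal E$, fit a reference, for example by (4).
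2. Audit it by (1), and define $\operatorname{err}$ by (3).
3. Set $L(e)=\max_{\sigma\in\mathcal S(e)}[J_q(\sigma)-\operatorname{err}(\sigma)-\Delta]_+$, with maximizer $\widehat\pi^e$.
4. Set $U(e)=\min\{T,\ \Delta+\max_{\sigma\in\mathcal S(f)}(J_q(\sigma)+\operatorname{err}(\sigma))\}$.
5. Select $\widehat e\in\arg\max_eL(e)$. Return $\widehat\pi^{\widehat e}$ and $[\max_eL(e),\min_eU(e)]$.

## 5 THEORETICAL GUARANTEES

### 5.1 Policy certificates

Define the width function

$$B(C,\varepsilon)=2\Delta+2\varsigma T^2+22\,T\sqrt{C\varepsilon}+400\,T^2C\varepsilon.$$

**Theorem 5** (Certificates without candidate variation bounds)**.** *Under Assumption 1, with probability at least $1-\delta/2$, the following hold for all $e\in\mathcal E$.*

*(i) For any choice of references,*

$$0\le L(e)\le J(\widehat\pi^e)\le J^\star(e)\le J^\star\le U(e).$$

*(ii) Suppose the reference for $e$ is model-based, and put $\varepsilon_e=\chi^2(P\|Q)+p_{\rm cut}+\eta$. Every $C$-covered $\sigma\in\mathcal S(e)$ satisfies $J(\sigma)-L(e)\le B(C,\varepsilon_e)$.*

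*(iii) If, in addition, $q$ depends on the label only through $e$ and all policies in $\mathcal S(f)$ are $C$-covered, then $U(e)-L(e)\le B(C,\varepsilon_e)$.*

A poor fit or a wrong logging model therefore affects only the width. Taking $e=f$ and $s\equiv1$ certifies planning with any learned predictor on the label. No uniform approximation-error premise is required, in contrast to Theorem 8 of Anonymous (2027).

### 5.2 Representation selection

**Theorem 6** (Selection at square-root cost)**.** *Under Assumption 1, use tabular references with a correct logging model, and put*

$$\bar\varepsilon_e=64D(e)+\frac{4820\,G_e\iota}{N}+\eta=O\!\left(D(e)+\frac{(G_e+\sqrt G)\,\iota}{N}\right).$$

*With probability at least $1-\delta$, Theorem 5(i) holds, and every $e$ and every $C$-covered $\sigma\in\mathcal S(e)$ satisfy $J(\sigma)-L(\widehat e)\le B(C,\bar\varepsilon_e)$. If all policies in $\mathcal S(f)$ are $C$-covered, then on the same event*

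$$J^\star-J(\widehat\pi^{\widehat e})\le\min_eU(e)-\max_eL(e)\le\min_eB(C,\bar\varepsilon_e).\tag{5}$$

In particular, suppose $\varsigma=\rho=0$ and some unknown candidate has $D(e)=0$. For $\epsilon\in(0,1]$, the width is at most $\epsilon$ with

$$N=O\big(T^2C(G_e+\sqrt G)\,\iota/\epsilon^2\big).$$

In the flat cue problem this grows as $\sqrt K\log K$, against order $K$ in Proposition 1(i).

**Relation to supplied bounds.** If the histories merged by $e$ differ by at most $b$ in TV and the pooled probabilities are at least $p_{\min}$, then $D(e)\le2Tb^2/p_{\min}$. The leading variation term in (5) is then $O(T^{3/2}b\sqrt{C/p_{\min}})$. COR-FQI pays order $T^2b$ when it is given $b$, and either term can be smaller. Running both methods at level $\delta/2$, intersecting the intervals, and keeping the better certified policy retains both guarantees.

### 5.3 Computation

We do not claim that the maximizations in steps 3–4 take polynomial time. For tabular references there is a relaxation that does. Compute each state's largest reach probability in the $q$-chain by dynamic programming. Let $\gamma^\star$ be the largest ratio of this probability to $w(t,x,a)$, with $0/0=0$.

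If $\gamma^\star<\infty$, then $\ell_{\gamma^\star}\equiv0$. Fixing $\gamma=\gamma^\star$ in (3) makes the error independent of the policy, so both steps reduce to ordinary planning in time polynomial in $G$. Theorem 5(i) still holds. By (A.4), the width is at most $B(\gamma^\star,\varepsilon_e)$.

## 6 LOWER BOUNDS

Call a procedure *valid* for a label if $L\le J(\widehat\pi)\le J^\star\le U$ with probability at least $1-\delta$ whenever the label is sufficient and $\mathfrak M=\{M_0\}$. It may know the logging policy and use any amount of computation. Logs are independent and start from $\mu$.

### 6.1 Width of the interval

**Theorem 7** (Optimality of the width)**.** *There is a universal $c_0>0$ with the following property. Let $\delta\le1/25$ and $C\ge6$, and log the cue problem by playing action 1 with probability $3/C$. For every valid procedure:*

*(i) In the flat environment, where $D(e)=0$, with probability at least $1/4$,*

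$$U-L\ge c_0T\min\Big\{1,\sqrt{C\sqrt G/N}\Big\}.$$

*(ii) For every $D>0$, there is an environment with $D(e)\le D$ in which, with probability at least $1/20$,*

$$U-L\ge c_0T\min\Big\{1,\sqrt{C\min\{D,G/N\}}\Big\}.$$

*All policies in $\mathcal S(f)$ are $C$-covered in these environments.*

Take $\mathcal E=\{e,f\}$ and $K\ge T$, so that $G_e\le3\sqrt G$. Over cue environments with this coverage and $D(e)\le D$, Theorems 6 and 7 identify the optimal width as

$$T\sqrt{C\left(\min\Big\{D,\frac GN\Big\}+\frac{\sqrt G}{N}\right)}$$

up to a factor $O(\sqrt\iota)$, whenever this expression is at most $\iota^{-1/2}$.

### 6.2 The lower certificate alone

**Proposition 8.** *For even $T$, there is a label with at most $KT$ states per stage and an environment with the following properties. The memoryless representation is sufficient, every label policy is $2$-covered, and $J^\star=T$. Yet every valid procedure satisfies*

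$$\mathbb P(L>7T/8)\le\delta+\frac{N^2}{2K}+Ne^{-T/16}.$$

Thus, for $T\ge16\log K$, dropping the upper certificate does not remove the $\sqrt K$ cost.

## 7 CONCLUSION

With independent episodes, certifying a short memory against a long one costs the square root of the long memory's size, and this rate is optimal. The method needs a finite label with a justified residual bound. Its width depends on coverage of that label, which can be poor when the label stores many actions. The constants are not optimized, and we report no experiments. We leave open whether the second-order term $T^2C\varepsilon$ can be reduced, and whether a polynomial-time method can use the true coefficient $C$ in place of $\gamma^\star$.

## A APPENDIX

### A.1 Conventions used in the proofs

Write $q[\alpha]=\sum_yq(y)\alpha(y)$. Arguments $c,y$ are omitted when clear. Besides the chain rule, convexity, and data processing for divergences, we use

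$$\sum\big(\sqrt P-\sqrt Q\big)^2\le\mathrm{KL}(P\|Q)\le\chi^2(P\|Q),\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad\mathrm{TV}\le\tfrac12\sqrt{\chi^2}.\tag{A.1}$$

### A.2 Proof of Proposition 1

*(i)* COR-FQI uses radius one at an unvisited tuple with more than one possible outcome. Its finer-log calibration does the same at every coarse tuple containing such a tuple. Some cue is unvisited, so $L(e)=0$ and $U(e)=T$. For $f$, the lower and upper values are $0$ and $T$ at each of at least $K-N$ unvisited cues, and are ordered at the others.

*(ii)* Fix a sequence of $N$ reset cues. Consider the environment that is flat on these cues and kills immediately on all others. Its optimum is at most $TN/K$, so $L\le TN/K$ with probability at least $1-\delta$. Averaging over uniformly drawn sequences gives exactly the law of independent logs from the flat environment. □

### A.3 Proof of Theorem 3

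*Decomposition.* Let $\Gamma=\operatorname{Cov}(\xi)$ and $\Xi=\operatorname{diag}(vp/m)$. Since $wq\le m$ and $m\ge\omega$,

$$\|\Xi\|_F\le\sqrt G+\sqrt{\Psi/\omega}.$$

Abbreviate $\nu=\nu_t(\cdot\mid H_t,A_t)$. Up to an additive constant, $\xi=(\xi^1+\xi^2+\xi^3,\xi^4)$, with coordinates

$$\xi^1=\frac{I_c(\mathbf 1\{Y_t=y\}-\nu(y))}{\sqrt m},\quad \xi^2=\frac{I_c(\nu-p_c)(y)}{\sqrt m},\quad \xi^3=\frac{I_c(p_c-q_c)(y)}{\sqrt m},\quad \xi^4=\frac{I_c\mathbf 1\{Y_t=y\}}{\sqrt{Tm}}.$$

Let $\Gamma_i=\mathbb E\,\xi^i(\xi^i)^\top$. At most one $I_c$ is nonzero in each stage.

The stages of $\xi^1$ are martingale differences. Bounding their conditional variances by second moments gives $\Gamma_1\preceq\Xi$. Cauchy–Schwarz over the $T$ stages gives $\Gamma_4\preceq\Xi$.

For $\xi^2$, condition on $I_c=1$, so that $\mathbb E\nu=p_c$, and let $\nu'$ be an independent copy. For any function $\alpha$,

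$$\operatorname{Var}(\nu[\alpha])=\tfrac12\mathbb E\big((\nu-\nu')[\alpha]\big)^2\le\tfrac12\mathbb E\big(\|\nu-\nu'\|_1\,(\nu+\nu')[\alpha^2]\big)\le2\varsigma\,p_c[\alpha^2].$$

Cauchy–Schwarz over stages yields $\Gamma_2\preceq2\varsigma T\,\Xi\preceq4\Xi$.

For $\xi^3$, put $\chi_c=\sum_y(p-q)^2/m\le2/\omega$. With indicators $I_c'$ from an independent episode,

$$\|\Gamma_3\|_F^2=\mathbb E\Big(\sum_cI_cI'_c\chi_c\Big)^2\le T\sum_cv(c)^2\chi_c^2\le2T\Phi/\omega.$$

Embedding the four vectors in $\mathbb R^{2G}$, we have $\Gamma\preceq4\sum_i\Gamma_i$. The Frobenius norm is monotone on positive semidefinite matrices. Hence

$$\|\Gamma\|_F\le24\|\Xi\|_F+4\sqrt{2T\Phi/\omega}\le30\sqrt G\big(1+\sqrt{\Theta/\eta}\big)\le45\sqrt G\,(1+\Theta/\eta)=0.03\,n(\Theta+\eta).$$

*Concentration.* Each inner product in (1) has mean $\Theta$ and variance

$$\frac2n(\mathbb E\xi)^\top\Gamma\,\mathbb E\xi+\frac{\|\Gamma\|_F^2}{n^2}\le0.0609\,(\Theta+\eta)^2.$$

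By Chebyshev's inequality, it differs from $\Theta$ by more than $(\Theta+\eta)/2$ with probability at most $1/4$. The $g$ inner products are independent, so by Hoeffding's inequality their median does so with probability at most $e^{-g/8}\le\delta/(2|\mathcal E|)$. This gives (2). □

### A.4 Proof of Proposition 4

Fix $\sigma$, $\gamma$, and a $q$-flow $u\le\gamma w$ with loss $\ell_\gamma(\sigma)$.

*Total variance.* Let $V_t$ be the value function of $\sigma$ in the $p$-chain. Run the $q$-chain under $\sigma$ for all $T$ stages, marking the stage at which $u$ would kill it. The process $S_t=\sum_{i<t}R_i+V_t(X_t)$ lies in $[0,T]$, with $\mathbb ES_1=J_p(\sigma)$ and $\mathbb ES_{T+1}=J_q(\sigma)$. At tuple $c$, its increment is a function $d_c(Y_t)$ satisfying $p_c[d_c]=0$ and $|d_c|\le T$.

Put $\zeta=T^{-1}\sum_cu(c)\,|q_c[d_c]|$. Stopping at the marked stage gives

$$|J_p(\sigma)-J_q(\sigma)|\le T\big(\ell_\gamma(\sigma)+\zeta\big).\tag{A.2}$$

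The increment of $(S_t-T/2)^2$ is $d_c^2+2(S_t-T/2)d_c$. Summing up to the marked stage and taking expectations gives

$$\sum_cu(c)\,q_c[d_c^2]\le T^2(1/4+\zeta).\tag{A.3}$$

*Undersampled tuples.* Call $c$ bad if $v(c)<w(c)/2$, and let $w_{\rm bad}$ be the total weight of the bad tuples. By Cauchy–Schwarz and $G\omega=T\eta$,

$$\frac{w_{\rm bad}}2\le\sum_{c\text{ bad},\,y}(wq-vp)\le\sqrt{\Psi(w_{\rm bad}+T\eta)}\le\Psi+\frac{w_{\rm bad}+T\eta}4.$$

Thus $w_{\rm bad}\le4\Psi+T\eta$, and the bad tuples contribute at most $\gamma(4\Psi+T\eta)$ to $\zeta$.

*Remaining tuples.* At any other tuple with $u>0$, we have $u/v\le2\gamma$ and $u^2w/v^2\le4\gamma u$. Write $q_c[d_c]=(q_c-p_c)[d_c]$. By Cauchy–Schwarz and (A.3), these tuples contribute at most

$$\frac{\sqrt\Phi}{T}\Big(\sum\frac{u^2}{v^2}(wq+\omega)\,d_c(y)^2\Big)^{1/2}\le\sqrt{\gamma\Phi(1+4\zeta)+4\gamma^2\Phi T\eta}\le\sqrt{\gamma\Phi}+\frac\zeta2+3\gamma\Phi+\gamma T\eta.$$

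Adding the two contributions and rearranging,

$$\zeta\le2\sqrt{\gamma\Phi}+\gamma(8\Psi+6\Phi+4T\eta)\le2\sqrt{\gamma\widehat\Theta}+8\gamma T\widehat\Theta.$$

Substitute into (A.2) and minimize over $\gamma$. □

### A.5 Proof of Theorem 5

If $\varsigma T>2$, then $\Delta>T$, the interval is $[0,T]$, and every claim is immediate. Otherwise work on the event that (2) holds for all references, which has probability at least $1-\delta/2$. Fix $e$.

*History-wise comparison.* At every attained label, $p_c$ is a mixture of nominal conditionals with that label. It is therefore within TV distance $\varsigma+\rho$ of every corresponding deployment conditional. Exchanging the two laws changes the mean of reward plus a $p$-chain continuation value by at most $\tau_t(\varsigma+\rho)$. Backward induction over histories, applied to the value of $\sigma$ and to the optimal value of the $p$-chain, gives

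$$|J(\sigma)-J_p(\sigma)|\le\Delta\quad(\sigma\in\mathcal S(f)),\qquad J^\star\le\max_{\sigma\in\mathcal S(f)}J_p(\sigma)+\Delta.$$

With Proposition 4, this proves (i).

*Size of the discrepancy.* Let $\chi=\chi^2(P\|Q)$, which we may assume finite. Terms below with zero denominator then vanish by absolute continuity. Data processing at each stage gives $\Psi\le T\chi$.

Let $\mathsf r$ range over record prefixes ending in a retained visit to $c$, and let $p_{\mathsf r}$ be the true law of the next symbol. Then $\sum_{\mathsf r}Q(\mathsf r)=w(c)$ and $v(c)(p_c-q_c)=\sum_{\mathsf r}P(\mathsf r)(p_{\mathsf r}-q_c)$. Cauchy–Schwarz gives

$$\Phi\le\sum_c\sum_{\mathsf r}\frac{P(\mathsf r)^2}{Q(\mathsf r)}\chi^2(p_{\mathsf r}\|q_c)\le\chi.$$

For the last step, the likelihood ratio is a $Q$-martingale of total variance $\chi$, and the double sum is the part contributed by symbol steps. Convexity and the chain rule similarly bound $\sum_cv(c)\mathrm{KL}(p_c\|q_c)$ by $\mathrm{KL}(P\|Q)$. Therefore

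$$\widehat\Theta\le3(2\chi+\eta)\le6\varepsilon_e,\qquad\sum_cv(c)\,\mathrm{KL}(p_c\|q_c)\le\chi.\tag{A.4}$$

*Transfer of coverage.* Any flow $u$ can be brought below prescribed caps $\bar u$ at additional loss at most $\sum_c[u-\bar u]_+$. To do so, add killing with probability $[u-\bar u]_+/u$ wherever $u>0$.

Let $\sigma$ be $C$-covered. Couple its nominal trajectory with the $p$-chain, maximally at each step. The probabilities of visiting each tuple before any disagreement form a $p$-flow. This flow is at most $Cv_0$ and has loss at most $\varsigma T$. Cap it at $Cv$. Since $\sum_c(v_0-v)\le Tp_{\rm cut}$, we obtain a $p$-flow $u_1\le Cv$ with loss at most $\varsigma T+CTp_{\rm cut}$.

Apply the killing probabilities of $u_1$ to the $q$-chain, obtaining a $q$-flow $u_2$. By (A.4), the divergence between the two killed path laws is

$$\sum_cu_1(c)\,\mathrm{KL}(p_c\|q_c)\le C\chi.$$

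Their losses thus differ by at most $\sqrt{C\chi/2}$. The inequality $[x-2y]_+\le2(\sqrt x-\sqrt y)^2$ and (A.1), applied at each stage, give

$$\sum_c[u_2-2u_1]_+\le2TC\chi,\qquad\sum_c[v-2w]_+\le2T\chi.$$

Because $u_2-4Cw\le(u_2-2u_1)+2C(v-2w)$, capping $u_2$ at $4Cw$ costs at most $6CT\chi$. Hence

$$\ell_{4C}(\sigma)\le\varsigma T+\sqrt{C\varepsilon_e/2}+6CT\varepsilon_e.$$

Taking $\gamma=4C$ in (3) and using (A.4),

$$\operatorname{err}(\sigma)\le\varsigma T^2+11\,T\sqrt{C\varepsilon_e}+200\,T^2C\varepsilon_e.\tag{A.5}$$

*Widths.* For $\sigma\in\mathcal S(e)$, we have $L(e)\ge J(\sigma)-2\operatorname{err}(\sigma)-2\Delta$, so (A.5) proves (ii). If $q$ depends on the label only through $e$, backward induction shows that some $q$-optimal policy lies in $\mathcal S(e)$. Then $U(e)-L(e)\le2\Delta+2\max_{\sigma\in\mathcal S(f)}\operatorname{err}(\sigma)$, which proves (iii). □

### A.6 Proof of Theorem 6

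If $D(e)>1/32$, then $B(C,\bar\varepsilon_e)>T$ and the bounds for $e$ are trivial. For all other candidates, we show that $\varepsilon_e\le\bar\varepsilon_e$ simultaneously with probability at least $1-\delta/2$. The result then follows from Theorem 5 and $L(\widehat e)=\max_eL(e)$.

*Counts.* A binomial variable of mean $x$ exceeds $x+\sqrt{2x\iota}+\iota$ with probability at most $e^{-\iota}$. It falls below $x-\sqrt{2x\iota}$, which is at least $x/2-\iota$, with probability at most $e^{-\iota}$. Episodes are independent, so $n_{j,y}$ given $n_j$ is binomial with mean $n_j\bar p_j(y)$, where $\bar p=\bar p^e$. Apply both tails to each $n_{j,y}$ and the lower tail to each $n_j$. The total failure probability is at most $3G|\mathcal E|e^{-\iota}=\delta/2$.

On this event, the logged probability of $j$ is at most $4(n_j+\iota)/N$. A union bound over cut locations gives

$$p_{\rm cut}\le\sum_j\frac{4(n_j+\iota)}N\min\Big\{1,\frac{240k\iota}{n_j}\Big\}\le\frac{964\,G_e\iota}N.\tag{A.6}$$

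*Local fit.* Where $s>0$, we have $n_j\ge k\iota$. Consequently,

$$q\ge\max\Big\{\frac{\bar p}4,\frac\iota{2n_j}\Big\},\qquad|q-\bar p|\le\frac{\sqrt{2n_j\bar p\,\iota}+2\iota+k\iota\bar p}{n_j}.$$

Squaring, dividing by $q$, and summing gives $\chi^2(\bar p\|q)\le3\big(16k\iota/n_j+4(k\iota/n_j)^2\big)\le60k\iota/n_j$. For any law $p'$, it follows that $\chi^2(p'\|q)\le8\chi^2(p'\|\bar p)+120k\iota/n_j$. Thus, including the case $s=0$,

$$s\,\chi^2(p'\|q)\le8\chi^2(p'\|\bar p)+(1-s)/2.\tag{A.7}$$

*Accumulation over stages.* Let $\Lambda_t$ be the likelihood ratio of the record before action $t$, and let $\mathbf 1_t$ indicate that it has not yet been cut. The logging model is correct, so only symbols change this ratio. With $p_{\mathsf r}$ as in Appendix A.5 and $s,q$ evaluated at the stage-$t$ tuple, define

$$\alpha_t=\mathbb E_Q[\mathbf 1_t(\Lambda_t-1)^2],\quad \alpha_t^-=\mathbb E_Q[\mathbf 1_t(1-s)(\Lambda_t-1)^2],\quad \alpha_t^+=\mathbb E_Q[\mathbf 1_t\,s\,\Lambda_t^2\,\chi^2(p_{\mathsf r}\|q)].$$

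Then $\alpha_1=0$ and $\alpha_{t+1}=\alpha_t-\alpha_t^-+\alpha_t^+$. Also $\chi:=\chi^2(P\|Q)=\sum_t\alpha_t^+$, which is finite because $q>0$. It follows that $\alpha_t\le\chi$ and $\sum_t\alpha_t^-\le\chi$.

The logging policy uses only the label, so the law of the history given the record does not depend on the current action. By convexity, the action average of $\chi^2(p_{\mathsf r}\|\bar p)$ is at most $D_t(e)$ wherever $\Lambda_t>0$. Using (A.7) and $\Lambda^2\le(\Lambda-1)^2+2\Lambda$,

$$\alpha_t^+\le8D_t(e)(\alpha_t+2)+\tfrac12\alpha_t^-+P(\text{cut at stage }t).$$

Summing gives $\chi\le8D(e)(\chi+2)+\chi/2+p_{\rm cut}$. Since $D(e)\le1/32$, we get $\chi\le64D(e)+4p_{\rm cut}$. Now (A.6) yields $\varepsilon_e\le\bar\varepsilon_e$. □

### A.7 Proof of Theorem 7

*Environments.* Fix $0<\varepsilon\le1/(4C)$, and put $b=\sqrt{C\varepsilon}/(4T)\le p_0/2$ and $\beta=3/C\le1/2$. For $\theta\in\{\pm1\}^{T\times K}$, the death probability at stage $t$ and cue $o$ is $p_0$ under action 0 and $p_0-b\theta_{t,o}$ under action 1. Set

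$$\alpha=\frac{\beta b^2}{p_0(1-p_0)}\le\frac\varepsilon T.$$

All death probabilities lie in $[p_0/2,3p_0/2]$. Given the cue, every policy is therefore alive at each stage with probability at least $5/8$. The probabilities of being dead under two policies differ by a factor of at most 3, by concavity of $x\mapsto1-(1-x)^{t-1}$. Each action is logged with probability at least $3/C$, so all policies are $C$-covered. The same holds in the flat environment.

Pooled death probabilities lie in $[p_0-b,p_0+b]$. Hence

$$D(e)\le\frac{T\beta\,(2b)^2}{(p_0/2)(1-p_0/2)}\le7\varepsilon.$$

*(i) Testing.* Let $J_0$ be the flat optimum, and draw $\theta$ uniformly. Playing action 1 exactly where $\theta_{t,o}=1$ gives

$$J^\star_\theta\ge J_0+\frac{3b}{4K}\sum_{t,o}\tau_t\mathbf 1\{\theta_{t,o}=1\}.$$

By symmetry, $J^\star_\theta\ge J_0+3bT^2/16$ with probability at least $1/2$.

Let $\Lambda_\theta$ be the likelihood ratio of one episode against the flat law. At a live step, the conditional mean of the factor in $\Lambda_\theta\Lambda_{\theta'}$ is $1+\alpha\theta_{t,o}\theta'_{t,o}$. The part of this mean due to survival is

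$$\varrho_{t,o}=(1-\beta)(1-p_0)+\beta\,\frac{(1-p_0+b\theta_{t,o})(1-p_0+b\theta'_{t,o})}{1-p_0}.$$

The fraction is at most $1+p_0$ and $\beta\le1/2$, so $\varrho_{t,o}\in[0,1]$. Telescoping over stages,

$$\mathbb E_0[\Lambda_\theta\Lambda_{\theta'}]=1+\frac\alpha K\sum_{t,o}\theta_{t,o}\theta'_{t,o}\prod_{i<t}\varrho_{i,o}.$$

For independent uniform $\theta,\theta'$, the sum is a martingale with $KT$ increments bounded by one. By $(1+x)^N\le e^{Nx}$ and Hoeffding's lemma, the mixture of dataset laws satisfies

$$1+\chi^2(\mathbb P_{\rm mix}\|\mathbb P_0)\le\exp\!\Big(\frac{N^2\alpha^2T}{2K}\Big)\le\exp\!\Big(\frac{N^2\varepsilon^2}{2KT}\Big).$$

Choose $\varepsilon=\min\{1/(4C),\sqrt{KT}/(4N)\}$. By (A.1), $\mathrm{TV}(\mathbb P_{\rm mix},\mathbb P_0)\le1/10$. Validity gives $\mathbb P_{\rm mix}(U<J_0+3bT^2/16)\le1/2+\delta$ and $\mathbb P_0(L>J_0)\le\delta$. So with $\mathbb P_0$-probability at least $2/5-2\delta\ge1/4$,

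$$U-L\ge\frac{3bT^2}{16}=\frac3{64}T\sqrt{C\varepsilon}.$$

Since $G=8KT$, this proves (i).

*(ii) Learning.* Choose $\varepsilon=\min\{1/(4C),D/7,KT/(8N)\}$. Flipping one sign $\theta_{t,o}$ from $+1$ to $-1$ gives dataset laws with KL divergence at most $4N\alpha/K\le1/2$, and hence TV distance at most $1/2$.

For a fixed policy, the action law on reaching $(t,o)$ alive does not depend on $\theta_{t,o}$. Averaged over $\theta$ and the data, the returned policy therefore chooses the wrong action there with conditional probability at least $1/4$. Every policy reaches this state with probability at least $5/(8K)$. The optimal action gap there lies in $[3b\tau_t/4,\,b\tau_t]$.

Let $\bar R=bT(T+1)/2$. Regret is the expected sum of action gaps, so $J^\star_\theta-J_\theta(\widehat\pi)$ lies in $[0,\bar R]$ and has mean at least $15\bar R/128$. For some $\theta$, it is at least $\bar R/50$ with probability at least $15/128-1/50$. On the validity event, $U-L$ is at least the regret. Hence $U-L\ge T\sqrt{C\varepsilon}/400$ with probability at least $15/128-1/50-\delta\ge1/20$. □

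### A.8 Proof of Proposition 8

The cue $o$ is uniform on $K$ values, and actions in $\{0,1\}$ are logged uniformly. The symbol is $(R_t,E_t)\in\{0,1\}\times\mathbb Z_T$. The label is $(o,E_{t-1})$, with $E_0=0$. In the base environment, $R_t=A_t$ and the $E_t$ are independent and uniform. This environment has the stated properties.

For an alternative, draw independent uniform keys $\theta_{t,o}\in\mathbb Z_T$. Let $S_t=\sum_{i\le\min\{t,T/2\}}A_i$ and $E_t=S_t+\theta_{t,o}\bmod T$. Set $R_t=0$ when $t>T/2$ and $S_t\ge3T/8$, and $R_t=A_t$ otherwise. For fixed keys, the label determines $S_{t-1}$ and is therefore sufficient. Every trajectory earns at most $7T/8$, so validity gives $\mathbb P(L>7T/8)\le\delta$.

Logged cues and actions have the same law in both constructions. Condition on them. If the cues are distinct and no episode has $S_{T/2}\ge3T/8$, then the alternative's symbols, averaged over the keys, have exactly the base law. By a union bound and Hoeffding's inequality, this condition fails with probability at most $N^2/(2K)+Ne^{-T/16}$. □

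## B RELATION TO TESTING AND OFFLINE LEARNING

**Testing and confidence sets.** Fitting on one sample and estimating the squared error on another is the approach of Robins & van der Vaart (2006). Learning in $\chi^2$ and then testing is due to Acharya et al. (2015). Canonne et al. (2017) obtain square-root identity tests for Bayesian networks under balance conditions. Arora et al. (2023) discard poorly estimated parts of a network to control $\chi^2$, which thinning does here in randomized form. Our additions are the covariance bound for non-Markov episodes without balance conditions, and the conversion of one audit into return bounds for all policies.

**Value estimation below the learning threshold.** Kong et al. (2020) estimate the optimal value of a linear contextual bandit from fewer samples than learning requires. Zeng et al. (2024) obtain faster rates for treatment effects with many discrete covariates under approximate homogeneity. Shi et al. (2020) test the Markov property of logged decisions. We know of no earlier sequential return certificate that is valid over all kernels on the label and has square-root cost in its size.

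**Offline learning.** The certification problem, the history-wise comparison, and selection by the largest certificate come from Anonymous (2027). Capping occupancy ratios appears in Chen et al. (2022). Inequality (A.3) is the total-variance argument of Azar et al. (2013), in a residual-dependent form also used by Xi & Xie (2026). The random signs in Theorem 7 follow Paninski (2008) and Assouad's method. Hiding a state until observations repeat, as in Proposition 8, follows Foster et al. (2022) and Jia et al. (2024).
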